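# The Price of Linear Predictions in Stochastic MPC with Two-Sided Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic MPC with a first step constraint predicts with a linear feedback and lets the predicted input violate its hard bounds with small probability, because the input will be recomputed later. We ask how much of the feasible region of the best nonlinear controller this recovers. We consider linear systems with two-sided polytopic constraints and bounded, symmetric, log-concave disturbances, a long horizon, and a neighborhood of the origin as nominal terminal region. The loss is then at most a scaling of the constraints by a factor that does not depend on the system. For a scalar Gaussian disturbance truncated at three standard deviations and a 5% violation level, the worst-case factor lies between 1.544 and 1.549 with a gain designed offline, and between 1.013 and 1.042 with feedback optimized online. For the latter factor we give an exact formula, valid for all scalar disturbances of the class. In contrast, if every feasible plan must remain feasible after one step with a fixed positive probability, the worst-case factor grows at least like the square root of the state dimension, already for scalar disturbances.

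## I. Introduction

Model Predictive Control (MPC) is a nonlinear control law, but under uncertainty it usually predicts with a linear one. A state can therefore be declared infeasible although some controller could meet the constraints from there for all time.

In Stochastic MPC, the recursively feasible tubes of [3] treat all but one of the predicted disturbances as worst case. In [4], feasibility is instead secured by keeping the successor state in a control invariant set. Lorenzen, Allgöwer, Dabbene and Tempo [1] combine such a first step constraint with a quantile tightening of all predicted constraints, including the hard input constraints. They argue that later re-optimization can deal with the disturbances for which the linear prediction fails. Their stability analysis involves the probability $\epsilon_f$ that the shifted plan becomes infeasible, and [2] adds a tightening that guarantees a prescribed $\epsilon_f<1$. Later schemes are compared with each other in [5]. The natural benchmark for the argument of [1], however, is the best nonlinear controller, and we know of no bound against it.

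For worst-case constraint satisfaction, this comparison is well studied. Affine policies are optimal for certain scalar problems [6], but not in general [7], and their loss can grow almost like the square root of the number of uncertain parameters [8]. Better guarantees hold for randomly generated problem data [9]. In [10], [11], correlations of a nonlinear policy with the disturbance are used to bound the optimal cost of a given instance.

The main contribution of this paper is to show that quantile tightening removes the dependence on the dimension, and that guaranteeing any $\epsilon_f<1$ brings it back. We assume two-sided constraints, bounded symmetric log-concave disturbances, long horizons and a nominal terminal neighborhood. With a number $t$ that depends only on the disturbance law and the violation level, we prove the following.

1. With a gain from a semidefinite program, the tightening of [1] loses at most a factor $1+t$. This is nearly sharp for mildly truncated scalar Gaussians.
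2. With affine feedback optimized online, as in [12], it loses at most $\sqrt{1+t^2}$. For scalar disturbances we determine the worst-case factor exactly.
3. For scalar disturbances, schemes that guarantee $\epsilon_f$ for every feasible plan lose a factor of order at least $(1-\epsilon_f)\sqrt n$ on some systems with $n$ states.

Several tools are borrowed. The gain design and its second moment relaxation follow [13], [14]. Taking correlations of a policy is the idea of [10], [11]. The averaging in one lower bound is classical for projection constants [15].

Section II defines the comparison. Section III proves the three results and gives a stabilizing algorithm that does not use $\epsilon_f$. Section IV evaluates the bounds, and Section V concludes.

*Notation.* $[A]_j$ and $[a]_j$ are the $j$-th row and entry, $\circ$ is the entrywise product, and $\mathbf 1$ is the vector of ones. Sums of sets are Minkowski sums. $\Phi$ is the standard normal distribution function.

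## II. Problem Setup

We study the system
$$x_{k+1}=Ax_k+Bu_k+B_ww_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $w_k\in\mathbb R^{m_w}$, under the constraints
$$\mathbb P\{\pm[H]_jx_{k+1}\le[h]_j\mid x_k\}\ge1-\varepsilon,\qquad |[G]_ju_k|\le[g]_j. \tag{2}$$
Each row and each sign is a separate chance constraint. Conditioning on the current state is what the algorithm of [1] enforces.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $H$ and $G$ have full column rank, and $0<\varepsilon<1/2$. The $w_k$ are i.i.d. with an even log-concave density and compact support $\mathbb W$.

For $\theta=(\theta_0,\dots,\theta_{l-1})$, let $q(\theta)$ be the $(1-\varepsilon)$-quantile of $\sum_i\theta_i^\top w_i$. Put $[\eta_1]_j=[h]_j-q(B_w^\top[H]_j^\top)$. We assume throughout that Assumption 1 holds and that $\eta_1>0$ and $g>0$.

Stack the numbers $[H]_j(Ax+Bu)/[\eta_1]_j$ and $[G]_ju/[g]_j$ into a vector $y=Cx+Du$. Then (2) reads $\|y_k\|_\infty\le1$.

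For $r>0$, let $\mathcal C(r)$ be the largest set in which every $x$ has an input $u$ with
$$\|Cx+Du\|_\infty\le r,\qquad Ax+Bu+B_w\mathbb W\subseteq\mathcal C(r).$$
It consists of the states from which some causal controller meets the constraints, scaled by $r$, for all disturbance sequences. It is closed, convex and symmetric. Let $\kappa(x)$ be the input of least norm with these two properties; this is a Borel function. Then $Ax+B\kappa(x)$ lies in
$$\mathcal D(r)=\{z:\ |[H]_jz|\le r[\eta_1]_j\ \forall j,\ \ z+B_w\mathbb W\subseteq\mathcal C(r)\}.$$
This is a compact, convex, symmetric subset of $\mathcal C(r)$. It contains $0$ whenever $\mathcal C(r)\neq\emptyset$.

### Receding Horizon Optimization

A *plan* at the state $x_0$ is a policy
$$u_l=v_l+\sum_{i<l}M_{l,i}w_i,\qquad 0\le l<T.$$
Its predicted states $x_l$ and outputs $y_l$ are affine in the disturbances. We write $z_l=\mathbb Ex_l$. The plan is *feasible* if, for all $j$ and $0\le l<T$,
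$$\mathbb P\{\pm[H]_jx_{l+1}\le[h]_j\}\ge1-\varepsilon,\qquad \mathbb P\{\pm[G]_ju_l\le[g]_j\}\ge1-\varepsilon, \tag{3}$$
and $z_T\in\mathbb Z_f$, where $\mathbb Z_f$ is a fixed neighborhood of the origin.

We distinguish two classes of plans.

- With a *fixed gain*, $u_l=v_l+K(x_l-z_l)$, where $A_{cl}=A+BK$ is Schur. Then (3) is the offline tightening of [1], with input violation level $\epsilon_u=\varepsilon$.
- With *optimized feedback*, the $M_{l,i}$ are decision variables as well.

The terminal region of [1] is built from an invariant set of the disturbed linear closed loop. Remark 3 shows why we cannot require this.

As in [1], the feasible region $C_T^\infty$ is the largest set $S$ in which every state has a feasible plan satisfying the first step constraint $z_1+B_w\mathbb W\subseteq S$. Always $C_T^\infty\subseteq\mathcal C(1)$.

**Definition 1 (Price).** Fix $\varepsilon$ and the disturbance law. The price of a class of plans is the infimum of all $\rho\ge1$ with the following property. For every system (1), (2), every $\mathbb Z_f$ and every $r<1/\rho$, one has $\mathcal C(r)\subseteq C_T^\infty$ for all sufficiently large $T$, after a suitable choice of $K$ in the fixed gain case. The two prices are denoted $\rho_{\rm fix}$ and $\rho_{\rm opt}$.

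## III. Main Results

### A. Constraint Tightening

We use the following theorem [16], [17]: for an even log-concave density and $\varepsilon<1/2$, the $(1-\varepsilon)$-quantile of a linear form is a norm of its coefficient vector. Hence $q$ is the support function of the convex body
$$F_l=\{a\in\mathbb R^{lm_w}:\ \theta^\top a\le q(\theta)\ \ \forall\theta\}.$$
This body is invariant under permutations and sign changes of its $l$ blocks. Write $y_l(a)$ for the output of a plan under the disturbance sequence $a$.

**Proposition 1.** The two constraints $\mathbb P\{\pm(\beta+\theta^\top w)\le b\}\ge1-\varepsilon$ are equivalent to $|\beta|+q(\theta)\le b$, and also to $|\beta+\theta^\top a|\le b$ for all $a\in F_l$. A plan satisfies (3) if
$$\|y_l(a)\|_\infty\le1\qquad\text{for all }a\in F_l,\ 0\le l<T. \tag{4}$$

*Proof.* The first claim follows from symmetry and the definitions of $q$ and $F_l$. It covers the input rows of (3). For a state row,
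$$[H]_jx_{l+1}=[\eta_1]_j[y_l]_j+[H]_jB_ww_l.$$
By (4) and the triangle inequality for $q$, the quantity $|\beta|+q(\theta)$ for this row is at most $[\eta_1]_j+q(B_w^\top[H]_j^\top)=[h]_j$. ∎

The controller $\kappa$ is safe for every sequence in $\mathbb W$, so we may drive it with a disturbance stronger than the true one. A *test distribution* is a symmetric law $\nu$ on $\mathbb W$ with covariance $\Gamma\succ0$. Let $\xi_0,\xi_1,\dots$ be i.i.d. with law $\nu$, and define
$$t=\sup_{l,\ \theta\ne0}\frac{q(\theta)}{\big(\sum_i\theta_i^\top\Gamma\theta_i\big)^{1/2}}.$$
Choosing $\theta_i=\Gamma^{-1}a_i$ shows that
$$\sum_ia_i^\top\Gamma^{-1}a_i\le t^2\qquad\text{for }a\in F_l. \tag{5}$$
We call $\nu$ *strictly sub-Gaussian* if $\mathbb E\exp(b^\top\xi_0)\le\exp(b^\top\Gamma b/2)$ for all $b$.

**Proposition 2.**

(a) If $\nu$ is the law of $w_k$, then $t\le(2\varepsilon)^{-1/2}$.

(b) Let $w_k$ be $\mathcal N(0,\sigma^2I)$ conditioned on $[-1,1]^{m_w}$ or on the centered ball of radius $\sqrt{m_w}$. Let $\nu$ be uniform on the vertices or on the sphere, respectively. Then $\nu$ is strictly sub-Gaussian and $t\le\sigma\Phi^{-1}(1-\varepsilon)$.

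*Proof.* Part (a) follows from Chebyshev's inequality and symmetry.

In (b), $\Gamma=I$. The Khatri–Šidák inequality [18] states that conditioning a centered Gaussian vector on a symmetric convex set does not decrease the probability of a symmetric slab. Applied to $\mathbb W^l$, it gives $q(\theta)\le\sigma\Phi^{-1}(1-\varepsilon)\|\theta\|_2$. For the vertices, the sub-Gaussian bound follows from $\cosh b\le\exp(b^2/2)$. On the sphere, a unit linear form has $2k$-th moment $(2k-1)!!\prod_{i=0}^{k-1}m_w/(m_w+2i)$, which is at most the Gaussian moment. ∎

The next statement handles the terminal constraint. Given a stabilizing $K$ and $\delta>0$, choose $\gamma\in(0,1)$ and a small centered ellipsoid $\mathcal E\subseteq\mathbb Z_f$ such that
$$A_{cl}\mathcal E\subseteq\gamma\mathcal E,\qquad\|(C+DK)e\|_\infty\le\delta\quad\text{for }e\in\gamma^{-1}\mathcal E.$$
Every sufficiently large $T\ge2$ satisfies
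$$\mathcal D(r)\subseteq(T-1)(1-\gamma)\mathcal E. \tag{6}$$

**Proposition 3.** Assume (6). Let $(\bar z_l,\bar v_l)$ be an undisturbed trajectory with $\bar z_l\in\mathcal D(r)$ for $1\le l\le T$, and let $e_0\in\gamma^{-1}\mathcal E$. Then there is an undisturbed trajectory $(z_l,v_l)$ from $\bar z_0+e_0$ with $z_l\in\mathcal D(r)+\mathcal E$ for $l\ge1$, with $z_T\in\mathcal E$, and with
$$\|Cz_l+Dv_l-\lambda_l(C\bar z_l+D\bar v_l)\|_\infty\le\delta$$
for some $\lambda_l\in[0,1]$. If $e_0=0$, then $v_0=\bar v_0$.

*Proof.* Let $\lambda_0=1$ and $\lambda_l=(T-l)/(T-1)$ for $l\ge1$. Put $e_l=z_l-\lambda_l\bar z_l$ and $v_l=\lambda_l\bar v_l+Ke_l$. Then
$$e_{l+1}=A_{cl}e_l+(\lambda_l-\lambda_{l+1})\bar z_{l+1}.$$
Thus $e_1=A_{cl}e_0\in\mathcal E$, and by (6) and induction $e_l\in\gamma\mathcal E+(1-\gamma)\mathcal E=\mathcal E$ for $l\ge2$. The claims follow, since $\lambda_T=0$ and $\lambda_l\bar z_l\in\mathcal D(r)$ for $l\ge1$. ∎

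### B. Fixed Gain

Let $s_*$ be the infimum of $s\ge0$ over all $(X,Y,s)$ with
$$\begin{bmatrix}X-B_w\Gamma B_w^\top&AX+BY\\ \star&X\end{bmatrix}\succ0,\qquad\begin{bmatrix}s^2&[C]_jX+[D]_jY\\ \star&X\end{bmatrix}\succeq0\quad\forall j. \tag{7}$$
Here $\star$ denotes the transposed block. This is a semidefinite program in $(X,Y,s^2)$ and needs no knowledge of $\mathcal C(r)$.

**Theorem 1.** Fix a test distribution.

(a) If $\mathcal C(r)\neq\emptyset$, then $s_*\le r$.

(b) If $(X,Y,s)$ satisfies (7), $K=YX^{-1}$ and $r+ts<1$, then $\mathcal C(r)\subseteq C_T^\infty$ for all sufficiently large $T$. Consequently $\rho_{\rm fix}\le1+t$.

(c) If $\mathbb W=[-1,1]$ and $q_1$ is the $(1-\varepsilon)$-quantile of $w_k$, then $\rho_{\rm fix}\ge1+q_1$.

*Proof.* (a) Run $\kappa$ from $x_0=0$ with the disturbances $\xi_k$. States and inputs stay bounded, so the time averages of the second moment matrices of $(x_k,u_k)$ have a limit point
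$$\Lambda=\begin{bmatrix}X&Y^\top\\Y&U\end{bmatrix}\succeq0.$$
Since $\xi_k$ has zero mean and is independent of $(x_k,u_k)$, and since $\|y_k\|_\infty\le r$,
$$X=[A\ B]\Lambda[A\ B]^\top+B_w\Gamma B_w^\top,\qquad[C\ D]_j\Lambda[C\ D]_j^\top\le r^2.$$
Add to $\Lambda$ a multiple $\alpha>0$ of the stationary second moment matrix of some stable linear closed loop with noise covariance $I$. The new matrix, denoted in the same way, satisfies
$$X-B_w\Gamma B_w^\top\succ[A\ B]\Lambda[A\ B]^\top.$$
In particular $X\succ0$, and therefore $U\succeq YX^{-1}Y^\top$. Schur complements give (7) with $s^2=r^2+O(\alpha)$. Let $\alpha\to0$.

(b) By (7), $A_{cl}$ is Schur and $\sum_{i\ge0}A_{cl}^iB_w\Gamma B_w^\top(A_{cl}^i)^\top\preceq X$. Row $j$ of $y_l$ has the disturbance coefficients $\theta_i^\top=[C+DK]_jA_{cl}^{l-1-i}B_w$. Hence $\sum_i\theta_i^\top\Gamma\theta_i\le s^2$ and $q(\theta)\le ts$.

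Let $x\in\mathcal C(r)$. Apply Proposition 3, with $e_0=0$ and $\delta=1-r-ts$, to the undisturbed trajectory of $\kappa$ from $x$. The resulting plan satisfies $\|y_l(a)\|_\infty\le r+\delta+ts=1$ on $F_l$, so it is feasible. Its first input is $\kappa(x)$, which gives $z_1+B_w\mathbb W\subseteq\mathcal C(r)$. By maximality, $\mathcal C(r)\subseteq C_T^\infty$. If $r(1+t)<1$ and $\mathcal C(r)\ne\emptyset$, part (a) supplies a suitable $s$.

(c) Let $\rho>\rho_{\rm fix}$. Consider states $a,c_0\in\mathbb R$ and $c,d,d'\in\mathbb R^m$ with
$$a^+=w,\quad d'^+=0,\quad d^+=d',\quad c^+=u-d,\quad c_0^+=\mathbf 1^\top u-ma.$$
The bounds are $\|u\|_\infty\le\rho$, $\|c\|_\infty\le\rho$ and $|c_0|\le2\rho$. Here and in the later examples $A$ is nilpotent, and the remaining states get bounds so large that the stated controller respects them at level $r=1/\rho$.

Let $x^{(j)}$ be the state with $[d']_j=2$ and all other entries zero. From $x^{(j)}$ apply $u=a\mathbf 1$, except that $[u]_j=1$ at time $1$. This keeps $\|u\|_\infty\le1$, $\|c\|_\infty\le1$ and $|c_0|\le2$. Thus $x^{(j)}\in\mathcal C(1/\rho)$, and a single gain $K$ admits feasible plans with $T\ge2$ at all $x^{(j)}$.

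Put $b=KB_w$. At $x^{(j)}$, the constraints on $u_1$ and $x_2$ imply
$$|[v_1]_j|+q_1|[b]_j|\le\rho,\qquad|[v_1]_j-2|+q_1|[b]_j|\le\rho,\qquad q_1|\mathbf 1^\top b-m|\le2\rho.$$
The first two inequalities give $q_1|[b]_j|\le\rho-1$, and this holds for every $j$. The third then gives $mq_1\le m(\rho-1)+2\rho$. Let $m\to\infty$. ∎

### C. Optimized Feedback

The last example works because a fixed gain cannot know which input the nominal trajectory will saturate. Optimizing the feedback removes this obstacle. Define
$$\rho_\nu=\sup_l\ \max_{a\in F_l}\ \mathbb E\Big|1+\sum_{i<l}a_i^\top\Gamma^{-1}\xi_i\Big|.$$

**Theorem 2.**

(a) For every test distribution, $\rho_{\rm opt}\le\rho_\nu\le\sqrt{1+t^2}$. If $\nu$ is strictly sub-Gaussian, then also
$$\rho_\nu\le1+\frac{2t^2}{\mathrm e}\exp\Big(-\frac1{2t^2}\Big). \tag{8}$$

(b) If $\mathbb W=[-1,1]$ and the $\xi_i$ are independent uniform signs, then
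$$\rho_{\rm opt}=\sup_N\ \max_{a\in F_N}\ \mathbb E|1+a^\top\xi|\ \ge\ \mathbb E|1+\tau\zeta|.$$
Here $\zeta$ is standard normal and $\tau=\Phi^{-1}(1-\varepsilon)\sqrt{\operatorname{Var}w_k}$.

*Proof.* (a) Let $r\rho_\nu<1$ and $x\in\mathcal C(r)$. Run $\kappa$ from $x$ with the disturbances $\xi_i$, and denote the resulting signals by $\hat x_l,\hat u_l,\hat y_l$. For a deterministic sequence $a$, put $S_l(a)=\sum_{i<l}a_i^\top\Gamma^{-1}\xi_i$ and
$$u_l(a)=\mathbb E\big[\hat u_l(1+S_l(a))\big],\qquad x_l(a)=\mathbb E\big[\hat x_l(1+S_l(a))\big].$$
These functions are affine in $a_0,\dots,a_{l-1}$. The variable $\xi_l$ has zero mean, has covariance $\Gamma$, and is independent of $\hat x_l$, $\hat u_l$ and $S_l(a)$. Therefore
$$x_{l+1}(a)=Ax_l(a)+Bu_l(a)+B_wa_l.$$
So $u_l(\cdot)$ is a plan with predicted states $x_l(\cdot)$. For $a\in F_l$, its output satisfies
$$\|y_l(a)\|_\infty=\big\|\mathbb E[\hat y_l(1+S_l(a))]\big\|_\infty\le r\,\mathbb E|1+S_l(a)|\le r\rho_\nu.$$
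Equivalently, each row $\beta+\theta^\top a$ of $y_l$ satisfies $|\beta|+q(\theta)\le r\rho_\nu$.

By convexity, the nominal states $\mathbb E[A\hat x_l+B\hat u_l]$ lie in $\mathcal D(r)$. Modify the nominal trajectory by Proposition 3, with any stabilizing $K$, $e_0=0$ and $\delta=1-r\rho_\nu$, and keep the disturbance coefficients. Each $|\beta|$ grows by at most $\delta$, so the new plan is feasible. Its first input is $\kappa(x)$. Hence $\mathcal C(r)\subseteq C_T^\infty$, which proves $\rho_{\rm opt}\le\rho_\nu$.

For $a\in F_l$, the variable $S=S_l(a)$ has zero mean and, by (5), variance at most $t^2$. This gives $\mathbb E|1+S|\le\sqrt{1+t^2}$. In the sub-Gaussian case, use $\max(b,0)\le\exp(\lambda b-1)/\lambda$ for $\lambda>0$:
$$\mathbb E|1+S|=1+2\,\mathbb E\max(-S-1,0)\le1+\frac2{\mathrm e\lambda}\exp\Big(\frac{\lambda^2t^2}2-\lambda\Big).$$
The choice $\lambda=t^{-2}$ yields (8).

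(b) *The system.* Let $V$ be the $(N+1)\times2^N$ matrix with columns $(1,\omega)$, $\omega\in\{\pm1\}^N$, so that $VV^\top=2^NI$. Take $u\in\mathbb R^{2^N}$ and states $a\in\mathbb R^N$ and $c,d\in\mathbb R^{N+1}$ with
$$\begin{aligned}a^+&=(w,[a]_1,\dots,[a]_{N-1}),\\ d^+&=(0,[d]_1,\dots,[d]_N),\\ c^+&=Vu-([d]_{N+1},a).\end{aligned} \tag{9}$$
For $\rho,\delta>0$, impose $\|u\|_1\le\rho$ and $\|c\|_1\le\delta\rho$, with one row for each pair of opposite facets. Let $x^\circ$ be the state with $[d]_1=1$ and all other entries zero. From $x^\circ$, the entry $[d]_{N+1}$ equals $1$ at time $N$ and $0$ otherwise.

For $a\in[-1,1]^N$, the probability vector
$$[p(a)]_\omega=2^{-N}\prod_i(1+[\omega]_i[a]_i)$$
satisfies $Vp(a)=(1,a)$. Apply $u=p(a)$ at time $N$ and $u=(p(a)-p(-a))/2$ at all other times. Then $c=0$ and $\|u\|_1\le1$ throughout, so $x^\circ\in\mathcal C(1/\rho)$.

*Its plans.* Consider any plan with $T>N$, at any state. At step $N$ the first register contains $a=(w_{N-1},\dots,w_0)$. Both $u_N$ and $c_{N+1}$ are affine in $a$. Define
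$$\tilde u(a)=u_N(a)-2^{-N}V^\top c_{N+1}(a)=\tilde u(0)+Za.$$
Then
$$V\tilde u(a)=([d_N]_{N+1},a),\qquad\|\tilde u(a)\|_1\le\|u_N(a)\|_1+\|c_{N+1}(a)\|_1. \tag{10}$$

*Averaging.* If $\rho>\rho_{\rm opt}$, some plan at $x^\circ$ with $T>N$ is feasible. By Proposition 1 and (10), it satisfies $\|\tilde u(a)\|_1\le(1+\delta)\rho$ on $F_N$. Moreover, (10) gives $\sum_\omega[\tilde u(0)]_\omega=1$ and $\sum_\omega[\omega]_iZ_{\omega,i}=1$ for each $i$. For a uniform sign vector $\xi$, it follows that
$$\mathbb E\,[\tilde u(\xi\circ a)]_{\xi\circ\omega}=2^{-N}(1+a^\top\omega). \tag{11}$$
Take absolute values and sum over $\omega$. Since $\xi\circ a\in F_N$ whenever $a\in F_N$,
$$\mathbb E|1+a^\top\xi|\le\mathbb E\|\tilde u(\xi\circ a)\|_1\le(1+\delta)\rho.$$
As $N$ and $\delta$ are arbitrary, this and (a) prove the equality.

Finally, averaging a maximizer of $\mathbf 1^\top a$ over permutations shows that $a=(q(\mathbf 1)/N)\mathbf 1\in F_N$. By the central limit theorem, $q(\mathbf 1)/\sqrt N\to\tau$, and $a^\top\xi$ converges in law to $\tau\zeta$. The second moments are bounded, so $\mathbb E|1+a^\top\xi|\to\mathbb E|1+\tau\zeta|$. ∎

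**Remark 1.** The upper bounds in Theorems 1 and 2 keep the first input $\kappa(x)$. Taking $r=1$ shows that the entire set $\mathcal C(1)$ becomes feasible for long horizons if (3) is replaced by (4), with the right-hand side for $l\ge1$ raised to any number above $1+t$ or $\rho_\nu$, respectively. The closed loop still satisfies (2).

**Remark 2.** Two-sidedness cannot simply be dropped. In (9), start from the origin and impose $[u]_\omega\ge-2^{-N}\rho$ in place of $\|u\|_1\le\rho$. The controller $u=p(a)-p(0)$ works for $\rho=1$. For a feasible plan, (11) holds without the constant $1$ and gives $\|a\|_1\le(1+\delta)\rho$ on $F_N$. Hence $(1+\delta)\rho\ge q(\mathbf 1)\sim\tau\sqrt N$.

### D. Feasibility of the Shifted Plan

We now allow arbitrary tightenings and terminal conditions.

**Definition 2.** A *scheme* assigns to each state $x$ a set $\Pi(x)$ of plans of length $T$, all with $\|Cx+Du_0\|_\infty\le1$. It *guarantees* $\epsilon_f$ if the following holds for every $x$ and every plan in $\Pi(x)$. With probability at least $1-\epsilon_f$, the set $\Pi(x_1)$ contains a plan whose first $T-1$ inputs are $u_1,\dots,u_{T-1}$ with the realized $w_0$ inserted.

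The tubes of [3] guarantee $\epsilon_f=0$, and Proposition 3 of [2] is a guarantee of this form. For $\epsilon_f=0$, a square root loss is to be expected from [8], [15]. The next theorem shows that it persists even if plans may be discarded most of the time.

**Theorem 3.** Let $\mathbb W=[-1,1]$, $N\ge1$ and $\rho>0$. Suppose that one of the following holds:

(a) $\epsilon_f<1$ and $\rho\le(1-\epsilon_f)\sqrt N/(9f)$, where $f$ is the maximum of the disturbance density;

(b) $\epsilon_f<1/2$ and $\rho\le q_f\sqrt N/3$, where $q_f$ is the $(1-\epsilon_f)$-quantile of $w_k$.

Then there is a system with $n\le3N+2$ and $\mathcal C(1/\rho)\ne\emptyset$ on which every scheme with $T>N$ that guarantees $\epsilon_f$ has $\Pi(x)=\emptyset$ for all $x$. For a fixed gain, with shifted plans completed by $u=Kx$, this holds for every $T$.

The system for (a) has $2^N$ inputs and doubly exponentially many constraints. The system for (b) has $O(N^2)$ inputs and constraints.

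*Proof.* Fixed gain plans can be prolonged by $u=Kx$, and this commutes with shifting. We may therefore assume $T>N$. Suppose that some $\Pi(x)$ contains a plan.

(a) Every plan of the scheme satisfies
$$\mathbb P\{\|y_l\|_\infty\le1\}\ge(1-\epsilon_f)^l,\qquad 0\le l<T.$$
This is true for $l=0$. It follows for larger $l$ by induction, conditioning on $w_0$, because $y_l$ is the output $y_{l-1}$ of the shifted plan.

Use the system (9) with $\delta=0.05$. By (10), the convex set
$$\mathcal B=\{a\in\mathbb R^N:\ \|\tilde u(0)+Za\|_1\le1.05\rho\}$$
has probability at least $(1-\epsilon_f)^N$. Its volume is thus at least $((1-\epsilon_f)/f)^N$.

Let $\mathcal Z=Z^\top[-1,1]^{2^N}$. Its polar body is $\mathcal Z^\circ=\{a:\|Za\|_1\le1\}$. We use three standard facts [19]:

- $\operatorname{vol}\mathcal B\le\operatorname{vol}((\mathcal B-\mathcal B)/2)$, by the Brunn–Minkowski inequality;
- $\operatorname{vol}\mathcal Z=2^N\sum_I|\det Z_I|$, where $I$ runs over the sets of $N$ rows of $Z$;
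- $\operatorname{vol}\mathcal Z\cdot\operatorname{vol}\mathcal Z^\circ\le(2\pi\mathrm e/N)^N$, by the Blaschke–Santaló inequality.

Let $V_0$ consist of the last $N$ rows of $V$. By (10), $V_0Z=I$. Hadamard's inequality bounds each $N\times N$ minor of $V_0$ by $N^{N/2}$. The Cauchy–Binet formula then gives $1\le N^{N/2}\sum_I|\det Z_I|$. Therefore
$$\operatorname{vol}\mathcal Z\ge(2/\sqrt N)^N,\qquad\operatorname{vol}\mathcal Z^\circ\le(\pi\mathrm e/\sqrt N)^N.$$
Since $(\mathcal B-\mathcal B)/2\subseteq1.05\rho\,\mathcal Z^\circ$, we obtain
$$\frac{1-\epsilon_f}f\le\frac{1.05\,\pi\mathrm e\,\rho}{\sqrt N}<\frac{9\rho}{\sqrt N},$$
a contradiction.

(b) There is a matrix $V_0\in\{\pm1\}^{N\times m}$ with $m=O(N^2)$ such that a uniformly chosen column has four-wise independent uniform entries [20]. Comparing second and fourth moments by Hölder's inequality gives $\|V_0^\top a\|_1/m\ge\|a\|_2/\sqrt3$. So $V_1=(\sqrt{3N}/m)V_0$ satisfies $\|V_1^\top a\|_1\ge\|a\|_1$ for all $a$. In terms of support functions, this says $V_1[-1,1]^m\supseteq[-1,1]^N$.

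Keep the register $a$ of (9), let $c^+=V_1u-a$, and impose $\|u\|_\infty\le\rho$ and $\|c\|_\infty\le\rho/\sqrt N$. The inclusion shows that $0\in\mathcal C(1/\rho)$.

For $0<q'<q_f$, every set of probability at least $1-\epsilon_f$ contains a point $\ge q'$ and a point $\le-q'$. Let $\beta+\theta^\top w$ be a row of $y_N$. We can successively choose $w_0,\dots,w_{N-1}$ so that each shifted plan belongs to the scheme and $\theta_iw_i\ge q'|\theta_i|$. This gives $\beta+q'\|\theta\|_1\le1$. The opposite choice gives $\beta-q'\|\theta\|_1\ge-1$. Hence $q_f\|\theta\|_1\le1$.

Write $u_N=v_N+Za$. Each row of $Z$ has $\ell_1$-norm at most $\rho/q_f$, and each row of $V_1Z-I$ has $\ell_1$-norm at most $\rho/(q_f\sqrt N)$. Consequently
$$N\le\operatorname{tr}(V_1Z)+\sqrt N\,\rho/q_f\le(\sqrt3+1)\sqrt N\,\rho/q_f,$$
which contradicts $\rho\le q_f\sqrt N/3$. ∎

**Remark 3.** An admissible terminal region that is invariant under $u=Kx$, surely or with probability $1-\epsilon_f$, is itself a scheme that guarantees $\epsilon_f$. On the systems of Theorem 3 it is empty for every $K$. Such a terminal condition is therefore incompatible with a system-independent price.

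**Remark 4.** On the system (9) with $\delta=0.05$ and $\rho>1+t$, quantile tightening has feasible plans for large $T$, by Theorem 1. By Theorem 3, it can guarantee $\epsilon_f$ only if $1-\epsilon_f<9f\rho/\sqrt N$. This concerns guarantees for all feasible plans, and does not rule out a better bound for the optimal plans alone.

### E. Resulting Stochastic MPC Algorithm

A stability property can be kept without $\epsilon_f$, by repeating the first step constraint along the nominal prediction. Let $Q,R\succ0$.

*Offline:* Find a solution of (7) and put $K=YX^{-1}$. Choose $r<1-ts$ with $\mathcal C(r)\neq\emptyset$. Choose $\mathcal E$ and $T$ as in (6), with $\delta=1-r-ts$. Compute $\mathcal D(r)$, the quantiles in (3), and the solution of $P=A_{cl}^\top PA_{cl}+Q+K^\top RK$.

*Online:* With $z_0=x_k$, minimize
$$\sum_{l<T}\big(z_l^\top Qz_l+v_l^\top Rv_l\big)+z_T^\top Pz_T$$
over the fixed gain plans that satisfy (3), $z_l\in\mathcal D(r)+\mathcal E$ for $1\le l\le T$, and $z_T\in\mathcal E$. Apply $v_0$.

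**Proposition 4.** If $x_0\in\mathcal C(r)$, this convex program is feasible at all times and (2) holds. There is a constant $L$ such that its optimal value satisfies
$$J^*(x_{k+1})\le J^*(x_k)-x_k^\top Qx_k+L\|B_ww_k\|.$$
In particular, the long-run average of $\mathbb E\,x_k^\top Qx_k$ is at most $L\,\mathbb E\|B_ww_0\|$.

*Proof.* By Proposition 3 and the estimate in Theorem 1(b), the program is feasible on $\mathcal C(r)+\gamma^{-1}\mathcal E$. Both $z_1$ and $x_{k+1}$ lie in the compact set $\mathcal D(r)+\mathcal E+B_w\mathbb W$, which is contained in the interior of that region. This proves recursive feasibility and hence (2). It also shows that the convex function $J^*$ has a Lipschitz constant $L$ on this compact set.

The tightening is nondecreasing in $l$, since convexity and sign invariance give $q(0,\theta)\le q(\theta',\theta)$. The shifted nominal sequence therefore satisfies its constraints at $z_1$. The appended input $Kz_T$ does so as well, because $\|(C+DK)z_T\|_\infty\le\delta\le1-ts$ and $A_{cl}z_T\in\mathcal E$. The equation for $P$ now gives $J^*(z_1)\le J^*(x_k)-x_k^\top Qx_k$. Adding the Lipschitz estimate proves the inequality, and summing over $k$ gives the average bound. ∎

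## IV. Numerical Example

We evaluate the bounds for a scalar Gaussian disturbance truncated at three standard deviations, that is, $\sigma=1/3$ in Proposition 2. The intervals follow from Theorems 1 and 2 and are rounded outward.

| $\varepsilon$ | $\rho_{\rm fix}$ | $\rho_{\rm opt}$ |
|---|---|---|
| 0.20 | [1.279, 1.281] | [1, 1.0002] |
| 0.05 | [1.544, 1.549] | [1.013, 1.042] |
| 0.01 | [1.759, 1.776] | [1.068, 1.193] |

For example, let $\varepsilon=0.05$ and suppose that some controller can meet the constraints from a given state with 5% to spare. Then Stochastic MPC with optimized feedback and a long horizon is feasible at that state, whatever the size of the system. If $\epsilon_f=0.05$ must be guaranteed, Theorem 3(b) instead gives a worst-case factor of at least $0.18\sqrt N$ with $2N$ states.

The converter example of [1] has a planar Gaussian disturbance with standard deviation $1/25$, truncated at $\|w\|^2\le0.02$. After scaling, this is $\sigma=0.4$. For $\varepsilon=0.05$ we obtain $t\le0.658$, and hence $\rho_{\rm fix}\le1.658$ and $\rho_{\rm opt}\le1.101$.

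## V. Conclusions and Further Work

For two-sided constraints and bounded symmetric log-concave disturbances, the argument of [1] for tightening hard input constraints stochastically can be made quantitative. With a long horizon and a nominal terminal region, linear predictions recover the feasible region of every nonlinear controller up to a system-independent scaling of the constraints. No such factor exists once all feasible plans must survive a step with a fixed positive probability.

The results concern the feasible region. The required horizon depends on the system, and the invariant set must still be computed. The cost bound of Proposition 4 corresponds to the case $\epsilon_f=1$ in [1] and does not compare the closed loop with the optimal controller. Such a comparison remains open, as do the exact value of $\rho_{\rm fix}$ and the extension to skewed disturbances.
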